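# A Logarithmic Gap Between Matched-Filter and Coordinated Beamforming in Single-Stream Isotropic MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing channel information between links is costly in dense mmWave networks. A cheap alternative matches each transmit beam to its direct channel and leaves interference to power control and minimum-mean-square-error (MMSE) receivers. Wang and Leshem found this design near optimal in simulations. We determine how much coordination can improve on it.

Consider $N\ge L$ single-stream links with $K$ transmit antennas, $L$ receive antennas, and independent isotropic channels of arbitrary strengths and ranks. Suppose that coordinated beamforming meets every link's quality target in one time slot. We ask how many slots the matched filter needs to serve each link once, given a fixed margin of extra power. When $\ln^2N\le\min\{K,L\}$, the answer in the worst network is, with high probability,
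$$\Theta\!\left(\frac{\ln(1+N/K)}{\ln(1+L/K)}\right).$$
For $K=L$ this grows logarithmically in $N/K$, whereas the known high-SNR gain in fully connected networks is below two. The lower bound holds even with rank-one channels, and for every scheme that learns its beams from forward transmissions alone. The upper bound holds for all targets and against all linear beamformers. With $K+\ln N$ in place of $K$, it also holds for small arrays.

## I. Introduction

A multi-antenna link can suppress interference at either end, but the two ends have different costs. A receiver observes the interference that it must reject. A transmitter can avoid other receivers only if it learns its channels to them, which takes reverse training or messages between links. The designer of an ad-hoc backhaul must decide whether this overhead is worth paying.

Wang and Leshem [1] give evidence that it is not. Their scheme alternates a power allocation game with MMSE receiver updates and matches the transmit beams to the direct channels. In their simulations it performs as well as fully coordinated designs. Their theorems do not compare matched beams with optimal ones, so the possible gain from coordination is left open.

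We measure this gain in time. As in [1], every link has a signal-to-interference-plus-noise ratio (SINR) target. If a coordinated design meets all targets at once and the matched filter cannot, the links must take turns. The number of turns is the factor by which coordination increases the guaranteed service of a link.

### A. Related Works and Contribution

The closest results concern interference alignment. Without symbol extensions, a generic fully connected network carries at most $K+L-1$ interference-free streams, and single-stream links attain this number [2]–[4]. Receivers alone can separate $L$ streams, so the gain is below two when $K=L$. These results require exact cancellation and do not bound the gain at finite SINR.

In Poisson networks, the supportable density grows linearly with the number of antennas under receiver-side cancellation [5], also in combination with eigen-beamforming [6]. Those analyses use one spatial model and do not compare with optimal coordination. We know of no earlier bound on the number of slots that covers arbitrary path losses.

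Our lower bound is related to defective graph coloring. The standard tree example in that area [7] forces about $\ln N/\ln L$ colors, which is only a constant when $N$ is polynomial in $L$. We instead use layered random graphs, following the idea of Pyber, Rödl and Szemerédi [8], with equal weight on each layer as in [9]. Our layers grow only geometrically, and the degrees depend on the distance between layers.

Our upper bound uses a normalized interference in the spirit of affectance [10] and a peeling procedure like that of [11]. Its main step, Lemma 3, is a finite-SINR counterpart of the equation count in [3, Theorem 1].

Our contributions concern single-stream links with isotropic channels. They are stated for $N\ge\max\{3,L\}$ in terms of
$$G(k)=\frac{\ln(1+N/k)}{\ln(1+L/k)}.$$

1. We construct networks in which zero-forcing needs one slot, while every scheme trained on forward transmissions needs $\Omega(\min\{G(K),K/\ln(2K)\})$ slots (Theorem 1). The networks require strong interference or high targets. For $K\to\infty$ and $K\le N=o(L^2)$, we also obtain the explicit bound $(1-o(1))(K/L)(1+\ln(N/K))$.
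2. In every isotropic network, any set of links served together by coordinated beams can be served in $O_\varepsilon(G(K+\ln N))$ matched-filter slots, using $1+\varepsilon$ times the powers (Theorem 2).
3. The two bounds have the same order when $\ln^2N\le\min\{K,L\}$ (Corollary 1).

Each statement holds with probability at least $1-1/N$.

Section II describes the model. Sections III and IV prove the lower and upper bounds, and Section V concludes. The standard facts (F1)–(F4) are stated in the Appendix.

## II. Network Model and Problem Formulation

### A. Network Model

Let $\mathcal N=\{1,\dots,N\}$ be the set of links, and let $\mathbf H_{i,n}\in\mathbb C^{L\times K}$ be the channel from transmitter $i$ to receiver $n$. Link $n$ uses a power $P_n\ge0$, a unit transmit beam $\mathbf w_n$ and a unit receive filter $\mathbf u_n$. With noise variance $\sigma_n^2>0$, its SINR is
$$\gamma_n=\frac{P_n|\mathbf u_n^{\rm H}\mathbf H_{n,n}\mathbf w_n|^2}{\sum_{i\ne n}P_i|\mathbf u_n^{\rm H}\mathbf H_{i,n}\mathbf w_i|^2+\sigma_n^2}.\tag{1}$$
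The link is *served* if $\gamma_n\ge\bar\gamma_n$, where $\bar\gamma_n>0$ is its target. For matrices, $\|\cdot\|$ denotes the operator norm.

**Definition 1.** A network is *isotropic* if $\mathbf H_{i,n}=\mathbf U_{i,n}\mathbf D_{i,n}\mathbf V_{i,n}^{\rm H}$, where all $\mathbf U_{i,n}$ and $\mathbf V_{i,n}$ are independent Haar unitary matrices. Each $\mathbf D_{i,n}$ is an arbitrary deterministic matrix of singular values, in nonincreasing order.

Random singular values are handled by conditioning. The model therefore covers i.i.d. Rayleigh fading with any path losses, and channels made of a few paths with independent, uniformly distributed steering vectors. It does not cover the steering vectors of a fixed array geometry, which are used in the simulations of [1].

Let $\mathbf m_n$ and $\mathbf v_n$ be the first columns of $\mathbf V_{n,n}$ and $\mathbf U_{n,n}$, so that $\mathbf H_{n,n}\mathbf m_n=\|\mathbf H_{n,n}\|\mathbf v_n$. We call $\mathbf w_n=\mathbf m_n$ the *matched filter* (MF). Both uncoordinated rules of [1] choose $\mathbf w_n$ parallel to $\mathbf H_{n,n}^{\rm H}\mathbf u_n$. This equals $\mathbf m_n$ up to phase when $\mathbf u_n=\mathbf v_n$, and also whenever the direct channel has rank one.

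### B. Problem Formulation

A *coordinated solution* on $\mathcal S\subseteq\mathcal N$ is any choice of powers, beams and filters that serves all of $\mathcal S$, with the other links silent. A *frame* is a finite sequence of slots over which the channels stay fixed. We seek the shortest frame that serves every link of $\mathcal S$ without transmit coordination.

The lower bound applies to a much wider class than the MF. The *interference graph* has an arc $i\to n$ when $i\ne n$ and $\mathbf H_{i,n}\ne0$. Link $j$ is *upstream* of link $i$ if $j=i$ or a directed path leads from $j$ to $i$.

**Definition 2.** A beam assignment $(\mathbf w_i)_{i\in\mathcal N}$ is *forward* if each $\mathbf w_i$ is a measurable function of the direct channels, the channels into the receivers upstream of $i$, and randomness independent of the channels. A *forward scheme with $B$ bits of assistance* is a list of $2^B$ forward assignments. In each slot, a scheduler that knows all channels selects an assignment from the list, together with all powers and receive filters.

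Suppose that each transmitter learns only from its own receiver. Induction on time shows that its behavior depends only on upstream channels, however long the protocol runs. Such a protocol produces a forward assignment. If it also uses $B$ broadcast bits, there is one forward assignment for each transcript. The MF has $B=0$. Reverse training is excluded.

We will use the following properties of $G$:
$$1\le G(k)\le\frac NL,\qquad G(k)\ge\frac{\ln 2\cdot\min\{N,k\}}{L},\qquad G(2k)\le2G(k).\tag{2}$$
They follow from the concavity of $\ln(1+t)$. The function $\psi(t)=(1+1/t)\ln(1+t)$ is increasing and satisfies
$$\psi(t)\le 1+\ln(1+t)\le3\ln(2+t).\tag{3}$$
Since $d\ln G/d\ln k=1/\psi(L/k)-1/\psi(N/k)$, the function $G$ is nondecreasing.

## III. A Lower Bound for Uncoordinated Beamforming

A coordinated transmitter can place nulls on $K-1$ receivers. An unaided receiver can reject only $L-1$ strong interferers. We first construct graphs that separate these two constraints and then realize them as networks.

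### A. Construction of the Interference Graphs

A vertex set $\mathcal A$ is *$\Delta$-sparse* if each of its members has fewer than $\Delta$ in-neighbors in $\mathcal A$. For weights $y_i$, write $y(\mathcal A)=\sum_{i\in\mathcal A}y_i$.

**Definition 3.** A digraph on $\mathcal N$ is *$(\Delta,\Lambda)$-hard* if

- (a) every arc $i\to n$ has $i>n$, and every out-degree is at most $K-1$;
- (b) there are nonnegative weights, not all zero, such that $y(\mathcal A)\le y(\mathcal N)/\Lambda$ for every $\Delta$-sparse set $\mathcal A$.

In the first example, links are added one by one, and each disturbs $K-1$ randomly chosen older receivers.

**Lemma 1.** Let $K\le N\le L^2/3$ and $\delta=(3N/L^2)^{1/3}$. There is an $(L,\Lambda_1)$-hard digraph with
$$\Lambda_1=\frac{K+(K-1)\ln(N/K)}{(1+2\delta)L+1}.$$

*Proof.* Each vertex $i$ independently sends arcs to a uniformly random subset of $\{1,\dots,i-1\}$ of size $\min\{i-1,K-1\}$. Put $y_i=1$ for $i\le K$ and $y_i=(K-1)/(i-1)$ otherwise. Then $y_i$ is the probability of each arc $i\to n$ with $n<i$, and $y(\mathcal N)\ge K+(K-1)\ln(N/K)$.

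Fix a set $\mathcal A$ with $y(\mathcal A)>(1+2\delta)L+1$. Let $\mathcal A_1$ consist of its $a=\lceil\delta L\rceil$ smallest members, and let $\mathcal A_2$ be the rest. The number of arcs from $\mathcal A_2$ to $\mathcal A_1$ has mean $a\,y(\mathcal A_2)\ge(1+\delta)aL$. If $\mathcal A$ is $L$-sparse, this number is at most $aL$. By (F2) and $\delta\le1$, that has probability at most
$$\exp\!\Big(-\frac{\delta^2aL}{2(1+\delta)}\Big)\le e^{-\delta^3L^2/4}=e^{-3N/4}<2^{-N}.$$
Hence, for some outcome, no such set is $L$-sparse. ∎

This union bound needs $N=O(L^2)$, and the example is weak when $L\gg K$. A layered construction removes both restrictions.

**Lemma 2.** There is a $(3L,\Lambda_2)$-hard digraph with $\Lambda_2=c\,\Gamma$, where $\Gamma=\min\{G(K),K/\ln(2K)\}$ and $c>0$ is an absolute constant.

*Proof.* Put $\rho=\min\{1,L/K\}$. A *block* is a vertex set containing every arc from a larger member to a smaller one. A $3L$-sparse set has at most $3L$ vertices in a block, as its smallest member in that block shows.

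A single block of $\min\{N,K\}$ vertices with unit weights thus gives $\Lambda=\max\{1,\min\{N,K\}/(3L)\}$. This is at least $\Gamma/3$ if $N\le K$, by (2), and at least $1/(3\rho)$ if $N>K$. We may therefore assume $N>K$ and $\rho\Gamma\ge300$. In particular, $K\ge300$.

*Step 1: the graph.* Set
$$h=\Big\lfloor\frac{\rho\Gamma}{100}\Big\rfloor\ge3,\qquad b=\Big\lfloor\frac K2\Big\rfloor,\qquad r=8\Big\lceil\frac LK\Big\rceil,\qquad q=\frac\rho h\le\frac13,$$
$$d=\Big\lceil\frac{16\ln(1/q)}{\rho}\Big\rceil,\qquad d_p=d+\lceil2^{-p-2}K\rceil\quad(1\le p<h).$$
Take consecutive layers $\mathcal V_0,\dots,\mathcal V_{h-1}$ with $|\mathcal V_j|=br^j$, and divide each into blocks of size $b$. For every $l<j$, each $v\in\mathcal V_j$ sends arcs to a uniformly random subset $\mathcal O_l(v)\subseteq\mathcal V_l$ of size $d_{j-l}$. These choices are independent. A vertex of $\mathcal V_j$ has weight $1/|\mathcal V_j|$. Unused vertices are isolated and have weight zero, so the total weight is $h$.

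We check that the parameters fit. Since $1/q\le\Gamma/100$ and $\Gamma\ln\Gamma\le K$,
$$h(d+1)\le18q^{-1}\ln(1/q)\le K/4.$$
Hence $\sum_pd_p\le K/2$. Each $d_p$ is therefore at most $b$, and every out-degree is at most $b-1+K/2\le K-1$.

Considering $L\le K$ and $L>K$ separately gives $\rho\ln r\le4\ln(1+L/K)$. Thus $h\ln r\le\ln(1+N/K)$, and the layers use at most $br^h\le N$ vertices. Finally,
$$d_pr^p\ge\frac K4\Big(\frac r2\Big)^p\ge\frac{Kr}8\ge\max\{K,L\}.\tag{4}$$

*Step 2: few vertices avoid a heavy set.* Write $\mathcal V_{<j}=\bigcup_{l<j}\mathcal V_l$. For $v\in\mathcal V_j$ and $\mathcal E\subseteq\mathcal V_{<j}$, define
$$Z_v(\mathcal E)=\sum_{l<j}\frac{|\mathcal O_l(v)\cap\mathcal E|}{d_{j-l}}.$$
Its mean is $y(\mathcal E)$. Call $v$ *deficient for $\mathcal E$* if $y(\mathcal E)\ge\rho$ and $Z_v(\mathcal E)<y(\mathcal E)/2$. By (F2) applied to $dZ_v(\mathcal E)$, this has probability at most $e^{-d\rho/8}\le q^2$.

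Let $f_j(\mathcal E)$ count the deficient vertices of $\mathcal V_j$. Independence and $|\mathcal V_{<j}|\le|\mathcal V_j|$ give
$$\mathbb E\sum_{\mathcal E\subseteq\mathcal V_{<j}}q^{|\mathcal E|-f_j(\mathcal E)}\le(1+q)^{|\mathcal V_{<j}|}(1+q)^{|\mathcal V_j|}\le e^{2q|\mathcal V_j|}.$$
For each $j$, fix the arcs leaving $\mathcal V_j$ so that the sum is at most this bound. Since $\ln(1/q)\ge1$, we obtain
$$f_j(\mathcal E)\le|\mathcal E|+2q|\mathcal V_j|\qquad\text{for all }\mathcal E\subseteq\mathcal V_{<j}.\tag{5}$$

*Step 3: sparse sets are light.* Let $\mathcal A$ be $3L$-sparse, and write $W=y(\mathcal A)$ and $\mathcal A_{<j}=\mathcal A\cap\mathcal V_{<j}$. We estimate
$$\Sigma=\sum_j\sum_{v\in\mathcal A\cap\mathcal V_j}y_vZ_v(\mathcal A_{<j})$$
in two ways. An arc $v\to n$ within $\mathcal A$ that descends $p\ge1$ layers contributes $y_v/d_p=y_n/(d_pr^p)$. Sparsity and (4) give
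$$\Sigma\le\frac{3LW}{\max\{K,L\}}=3\rho W.$$

Suppose that $W\ge110\rho$. Because of the blocks, $\mathcal A$ has weight at most $\min\{1,3L/b\}\le9\rho$ in each layer. Discard the layers with $y(\mathcal A_{<j})<W/4$. They form an initial segment, so this removes weight at most $W/4+9\rho$ from $\mathcal A$.

In each remaining layer, discard the vertices deficient for $\mathcal A_{<j}$. By (5), this removes weight at most
$$\sum_j\Big(\frac{|\mathcal A_{<j}|}{|\mathcal V_j|}+2q\Big)\le\frac W{r-1}+2qh\le\frac W7+2\rho.$$
Weight at least $W/2$ remains, and every remaining vertex has $Z_v(\mathcal A_{<j})\ge W/8$. Hence $W^2/16\le\Sigma\le3\rho W$, which contradicts $W\ge110\rho$.

Every $3L$-sparse set therefore has weight below $110\rho$, while the total weight is $h\ge\rho\Gamma/200$. ∎

### B. From Graphs to Networks

**Theorem 1 (Lower bound).** Take a $(\Delta,\Lambda)$-hard digraph from Lemma 1 or Lemma 2, and let $B\ge0$. There is a number $\Xi=\Xi(N,K,L,B)$ with the following property.

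Consider any isotropic network with this interference graph, unit noise variances, $\|\mathbf H_{n,n}\|=1$, and $\|\mathbf H_{i,n}\|^2\ge\beta$ on every arc. Let the common target $\bar\gamma$ and the power limit $\bar P$ satisfy
$$\bar P\ge2KN^2\bar\gamma,\qquad\beta\bar\gamma^2\ge\Xi\bar P.\tag{6}$$
For every forward scheme with $B$ bits of assistance, both of the following hold with probability at least $1-1/N$.

- (a) Coordinated zero-forcing serves all links in one slot, with powers $2KN^2\bar\gamma$.
- (b) In every frame of the scheme, some link is served in at most a fraction $1/\Lambda$ of the slots. In particular, serving all links takes at least $\Lambda$ slots.

For the digraph of Lemma 2, one may take $\Xi=10^4\,4^{B/L}N^{10}(K+L)^6$.

*Proof.* For (a), process the links in the order $i=1,\dots,N$. Choose $\mathbf w_i$ orthogonal to the at most $K-1$ vectors $\mathbf H_{i,n}^{\rm H}\mathbf u_n$ with $i\to n$. Then choose $\mathbf u_i$ parallel to $\mathbf H_{i,i}\mathbf w_i$. This removes all interference. The beam $\mathbf w_i$ is chosen independently of $\mathbf H_{i,i}$, so (F1) gives
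$$\Pr\Big[\|\mathbf H_{i,i}\mathbf w_i\|^2<\frac1{2KN^2}\Big]\le\frac1{2N^2}.$$
Thus (a) fails with probability at most $1/(2N)$.

For (b), put $\bar{\mathbf H}_{i,n}=\mathbf H_{i,n}/\|\mathbf H_{i,n}\|$. We claim that, for a suitable $t>0$ and with probability at least $1-1/(2N)$,
$$\sum_{i\in\mathcal J}|\mathbf u^{\rm H}\bar{\mathbf H}_{i,n}\mathbf w_i|^2\ge t^2/4\tag{7}$$
for every assignment in the list, every $n$, every set $\mathcal J$ of $\Delta$ in-neighbors of $n$, and every unit $\mathbf u$.

Fix the assignment, $n$ and $\mathcal J$. All links upstream of $\mathcal J$ have indices above $n$, so the beams of $\mathcal J$ are independent of the cross channels into receiver $n$. Condition on these beams. Then
$$\bar{\mathbf H}_{i,n}\mathbf w_i=\zeta_i\boldsymbol\omega_i,\qquad|\omega'_{i,1}|\le\zeta_i\le1,$$
where $\boldsymbol\omega_i\in\mathbb C^L$ and $\boldsymbol\omega_i'=\mathbf V_{i,n}^{\rm H}\mathbf w_i\in\mathbb C^K$ are independent uniform unit vectors.

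If $\Delta=L$, the left side of (7) is at least $\min_i|\omega'_{i,1}|^2$ times the squared least singular value of $[\boldsymbol\omega_i]_{i\in\mathcal J}$. This variable is almost surely positive, and its law depends only on $K$ and $L$. There are at most $2^BN^{L+1}$ cases, so a sufficiently small $t$ works.

If $\Delta=3L$, (F1) gives $\Pr[|\mathbf u^{\rm H}\bar{\mathbf H}_{i,n}\mathbf w_i|\le t]\le(K+L)t$ for fixed $\mathbf u$, independently over $i\in\mathcal J$. If (7) fails, all these $3L$ events occur at some point of a $t/2$-net. The total failure probability is at most
$$2^BN^{3L+1}(5/t)^{2L}\big((K+L)t\big)^{3L}\le2^B\big(25N^4(K+L)^3t\big)^L.$$
For $t=2^{-B/L}/(50N^5(K+L)^3)$, this is at most $1/(2N)$. The claim follows.

Set $\Xi=4/t^2$. A served link has power at least $\bar\gamma$. If $\Delta$ in-neighbors of $n$ are served in a slot, then (6) and (7) give
$$\gamma_n<\frac{4\bar P}{\bar\gamma\beta t^2}\le\bar\gamma.$$
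The served set of every slot is therefore $\Delta$-sparse and has weight at most $y(\mathcal N)/\Lambda$. Averaging over the slots proves (b). ∎

**Remark 1.** All nonzero channels in Theorem 1 may have rank one. A link then has no second stream to use, and both uncoordinated rules of [1] equal the MF at every iteration. Strong cross channels are not essential: with $\bar P=4KN^2\bar\gamma$ and a high enough target, (6) holds for $\beta=1$.

## IV. An Upper Bound for the Matched Filter

We now bound the gain of coordination in every isotropic network. The coordinated solution may depend on the fading through its link set, its powers and its beams. All estimates must therefore hold uniformly over these choices. Throughout this section, $\nu=\ln N\ge1$ and $\varepsilon\in(0,1]$ is fixed.

### A. Interference Loads of Coordinated Solutions

Let $\eta_{i,n}=\|\mathbf H_{i,n}\|_F^2/(KL)$, which is deterministic, and put $\tilde{\mathbf H}_{i,n}=\mathbf H_{i,n}/\sqrt{\eta_{i,n}}$. Pairs with $\eta_{i,n}=0$ are omitted from all sums. For a coordinated solution on $\mathcal S$ and distinct $i,n\in\mathcal S$, define
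$$T_n=\frac{P_n\|\mathbf H_{n,n}\|^2}{\bar\gamma_n},\qquad a_{i,n}=\frac{LP_i\eta_{i,n}}{T_n}.$$
By (1), the interference plus noise at receiver $n$ is at most $T_n$. Hence
$$\sigma_n^2\le T_n,\qquad\sum_{i\in\mathcal S\setminus\{n\}}a_{i,n}|\mathbf u_n^{\rm H}\tilde{\mathbf H}_{i,n}\mathbf w_i|^2\le L.\tag{8}$$

Round upward by setting $\hat a_{i,n}=\infty$ if $a_{i,n}\ge1$, and $\hat a_{i,n}=(\lfloor Na_{i,n}\rfloor+1)/N$ otherwise. We call $(\mathcal S,\hat a)$ the *profile* of the solution. Put
$$x_{i,n}=\min\{1,\hat a_{i,n}\}\le a_{i,n}+\frac1N,\qquad\ell_n=\sum_{i\in\mathcal S\setminus\{n\}}x_{i,n}.$$
The *load* $\ell_n$ counts each strong interferer once and each weak interferer fractionally.

For a given $\mathcal S$ of size $s$, the profile is determined by which of the inequalities $LP_i\eta_{i,n}\ge(j/N)T_n$, $1\le j\le N$, hold. These are fewer than $N^3$ homogeneous linear inequalities in the $2s$ variables $P_i,T_n$. By (F3), all profiles with $s$ links belong to a deterministic family of at most $N^s\cdot N^{6s}=N^{7s}$ members.

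**Lemma 3.** There is an absolute constant $C_1\ge1$ such that, with probability at least $1-1/(2N)$, every coordinated solution on any set $\mathcal S$ of $s$ links satisfies
$$\sum_{n\in\mathcal D}\ell_n\le C_1\big(L|\mathcal D|+k_ss\big)\quad\text{for all }\mathcal D\subseteq\mathcal S,\qquad\text{where }k_s=\min\{s,K\}+\nu.$$

*Proof.* For $s\le K$ this follows from $\ell_n\le s$. Let $s>K$, and fix a profile and $\mathcal D$. Let $e=(i,n)$ range over the pairs in $\mathcal S\times\mathcal D$ with $i\ne n$, and put $X=\sum_ex_e=\sum_{n\in\mathcal D}\ell_n$.

Let $\vartheta$ denote a choice of unit beams for $\mathcal S$ and unit filters for $\mathcal D$. It has $p=2Ks+2L|\mathcal D|$ real coordinates. Define
$$f_e(\vartheta)=\mathbf 1\big\{|\mathbf u_n^{\rm H}\tilde{\mathbf H}_{i,n}\mathbf w_i|^2>1/2\big\},\qquad Z=\sup_\vartheta\sum_ex_e\big(\mathbb Ef_e(\vartheta)-f_e(\vartheta)\big).$$
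For fixed $\vartheta$, two applications of (F1) show that $|\mathbf u_n^{\rm H}\tilde{\mathbf H}_{i,n}\mathbf w_i|^2$ has mean $1$ and second moment at most $4$. The Paley–Zygmund inequality gives $\mathbb Ef_e(\vartheta)\ge1/16$.

Take independent random signs $\tau_e$ and independent Bernoulli variables $b_e$ with means $x_e$. Symmetrization (F4), followed by Jensen's inequality, gives
$$\mathbb EZ\le2\,\mathbb E\sup_\vartheta\sum_e\tau_eb_ef_e(\vartheta).$$
Condition on the channels and the $b_e$, and put $R=\sum_eb_e$. Each $f_e$ is determined by the sign of a polynomial of degree four in $\vartheta$. By (F3), the $R$ selected indicators take at most $(32\mathrm e(1+R/p))^p$ patterns. By (F4), the expected supremum over the signs is at most
$$\sqrt{2Rp\ln\big(32\mathrm e(1+R/p)\big)}\le R/128+Cp.$$
Here $C$ is absolute, because $\sqrt{2z\ln(32\mathrm e(1+z))}=o(z)$ as $z\to\infty$. Since $\mathbb ER=X$, we obtain $\mathbb EZ\le X/64+2Cp$.

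Changing $\mathbf H_e$ changes $Z$ by at most $x_e$, and $\sum_ex_e^2\le X$. By bounded differences (F4), except with probability $N^{-10s}$,
$$Z\le\mathbb EZ+\sqrt{5Xs\nu}\le X/32+2Cp+80s\nu.$$
On this event, every $\vartheta$ satisfies
$$\sum_ex_ef_e(\vartheta)\ge X/32-2Cp-80s\nu.\tag{9}$$
There are at most $N^{8s}$ choices of the profile and $\mathcal D$. Thus (9) holds for all choices and all $s>K$, except with probability $\sum_{s\ge1}N^{-2s}\le1/(2N)$.

For the beams of a coordinated solution, (8) gives $\sum_ia_{i,n}f_{(i,n)}\le2L$, and so $\sum_ix_{i,n}f_{(i,n)}\le2L+1\le3L$. The left side of (9) is then at most $3L|\mathcal D|$. Solving for $X$ proves the lemma. ∎

### B. Performance of the MMSE Receiver

In an *MF slot*, each active link uses the beam $\mathbf m_n$, the power $(1+\varepsilon)P_n$ and the MMSE receiver. Given a profile, a link $n\in\mathcal S$ and a set $\mathcal J\subseteq\mathcal S\setminus\{n\}$, define
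$$\mathbf z_i=\sqrt{2\hat a_{i,n}/L}\;\tilde{\mathbf H}_{i,n}\mathbf m_i,\qquad\phi_n(\mathcal J)=1-\mathbf v_n^{\rm H}\Big(\mathbf I+\sum_{i\in\mathcal J}\mathbf z_i\mathbf z_i^{\rm H}\Big)^{-1}\mathbf v_n.$$
This quantity is nondecreasing in each $\hat a_{i,n}$, and infinite entries are interpreted as limits.

Suppose that $\mathcal J\cup\{n\}$ is active in an MF slot. Since $\sigma_n^2\le T_n$ and $(1+\varepsilon)a_{i,n}\le2\hat a_{i,n}$, the interference-plus-noise covariance satisfies $\mathbf R_n\preceq T_n(\mathbf I+\sum_i\mathbf z_i\mathbf z_i^{\rm H})$. The MMSE receiver therefore attains
$$\gamma_n=(1+\varepsilon)P_n\|\mathbf H_{n,n}\|^2\,\mathbf v_n^{\rm H}\mathbf R_n^{-1}\mathbf v_n\ge(1+\varepsilon)\big(1-\phi_n(\mathcal J)\big)\bar\gamma_n.\tag{10}$$
In particular, link $n$ is served if $\phi_n(\mathcal J)\le\varepsilon/2$.

**Lemma 4.** For a fixed profile, $n$ and $\mathcal J$, and conditionally on all $\mathbf m_i$ and $\mathbf v_i$,
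$$\mathbb E\,e^{L\phi_n(\mathcal J)/2}\le\exp\Big(2\sum_{i\in\mathcal J}x_{i,n}\Big).$$

*Proof.* By monotone convergence, we may replace infinite entries of $\hat a$ by finite numbers larger than one. Put $\mathbf Q=\mathbf I-(\mathbf I+\sum_i\mathbf z_i\mathbf z_i^{\rm H})^{-1}$, so that $0\preceq\mathbf Q\preceq\mathbf I$ and $\phi_n(\mathcal J)=\mathbf v_n^{\rm H}\mathbf Q\mathbf v_n$.

Adding $\mathbf z\mathbf z^{\rm H}$ to a matrix $\mathbf R\succeq\mathbf I$ lowers the trace of its inverse by
$$\frac{\mathbf z^{\rm H}\mathbf R^{-2}\mathbf z}{1+\mathbf z^{\rm H}\mathbf R^{-1}\mathbf z}\le\min\{1,\|\mathbf z\|^2\}.$$
Hence $\operatorname{tr}\mathbf Q\le\sum_i\min\{1,\|\mathbf z_i\|^2\}$.

The law of $\mathbf Q$ is invariant under unitary conjugation. We may therefore replace $\mathbf v_n$ by $\boldsymbol\omega=\mathbf g/\|\mathbf g\|$, where $\mathbf g\sim\mathcal{CN}(0,\mathbf I_L)$ is independent of $\mathbf Q$. The variable $\|\mathbf g\|^2$ has mean $L$ and is independent of $\boldsymbol\omega$. Jensen's inequality gives
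$$\mathbb E_{\boldsymbol\omega}\,e^{L\boldsymbol\omega^{\rm H}\mathbf Q\boldsymbol\omega/2}\le\mathbb E_{\mathbf g}\,e^{\mathbf g^{\rm H}\mathbf Q\mathbf g/2}=\det(\mathbf I-\mathbf Q/2)^{-1}\le2^{\operatorname{tr}\mathbf Q},$$
where we used $(1-z/2)^{-1}\le2^z$ on $[0,1]$.

The $\mathbf z_i$ are independent, and $\mathbb E\|\mathbf z_i\|^2=2\hat a_{i,n}$. Since $2^z\le1+z$ on $[0,1]$,
$$\mathbb E\,2^{\operatorname{tr}\mathbf Q}\le\prod_i\big(1+\min\{1,2\hat a_{i,n}\}\big)\le\exp\Big(2\sum_ix_{i,n}\Big).\qquad∎$$

### C. Construction of the Frame

We build the frame in rounds. In each round, the remaining links choose slots at random, and those that fail move on to the next round.

**Lemma 5.** With probability at least $1-1/N$, the following holds for every $s$ and every coordinated solution with $s$ links. There are $O_\varepsilon(1+k_s/L)$ MF slots that serve all but at most $\theta s$ of these links, where
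$$\theta=\min\Big\{\frac12,\frac{121k_s}{\varepsilon L}\Big\}.$$
If $s\le L$, then $k_s$ may be replaced by $\nu$ in $\theta$.

*Proof.* Put $\lambda=\varepsilon L/8$ and $M=\lceil(8C_1+20)(L+k_s)/\lambda\rceil$. Fix a profile. For an assignment $\chi:\mathcal S\to\{1,\dots,M\}$, define
$$\mathcal J_{n,j}=\chi^{-1}(j)\setminus\{n\},\qquad Y_{n,j}=2\sum_{i\in\mathcal J_{n,j}}x_{i,n},$$
$$I_{n,j}=\mathbf 1\big\{Y_{n,j}\le\lambda\text{ and }\phi_n(\mathcal J_{n,j})>\varepsilon/2\big\}.$$
By (10), link $n$ can fail in its slot only if $Y_{n,\chi(n)}>\lambda$ or $I_{n,\chi(n)}=1$.

*Step 1: a uniform estimate.* Fix $\chi$ and condition on all $\mathbf m_i$ and $\mathbf v_i$. The $I_{n,j}$ depend on disjoint sets of cross channels, so they are independent. If $Y=Y_{n,j}\le\lambda$, then Lemma 4 and Markov's inequality for $e^{L\phi_n/2}-1$ give $\Pr[I_{n,j}=1]\le(e^Y-1)/(e^{2\lambda}-1)$. Therefore
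$$\mathbb E\,e^{\lambda I_{n,j}}\le1+\frac{e^Y-1}{e^\lambda+1}\le2-e^{-Y}\le e^{\min\{1,Y\}}.$$
The final bound also holds if $Y>\lambda$, since then $I_{n,j}=0$. It follows that
$$\Psi(\chi)=\sum_{n,j}\big(\lambda I_{n,j}-\min\{1,Y_{n,j}\}\big)$$
satisfies $\mathbb Ee^{\Psi(\chi)}\le1$.

Let $\mathbb E_\chi$ denote the average over a uniformly random $\chi$. Jensen's inequality gives $\mathbb E\exp(\mathbb E_\chi\Psi)\le1$. Hence $\mathbb E_\chi\Psi\le10s\nu$, except with probability $N^{-10s}$. By a union bound, this holds for all profiles, except with probability $1/(2N)$. From now on, fix channels for which this event and the event of Lemma 3 both hold.

The sets $\mathcal J_{n,j}$ do not depend on $\chi(n)$, so $\mathbb E_\chi I_{n,\chi(n)}=M^{-1}\sum_j\mathbb E_\chi I_{n,j}$. Also $\mathbb E_\chi Y_{n,j}=2\ell_n/M$. Consequently,
$$\sum_n\mathbb E_\chi I_{n,\chi(n)}\le\frac1\lambda\Big(\frac{10s\nu}M+\sum_n\min\Big\{1,\frac{2\ell_n}M\Big\}\Big).\tag{11}$$

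*Step 2: counting failures.* Let $F$ be the average number of failing links. The variable $Y_{n,\chi(n)}$ has mean $2\ell_n/M$ and variance at most $4\ell_n/M$. Markov's inequality, (11), and Lemma 3 with $\mathcal D=\mathcal S$ give
$$F\le\frac{10s\nu+4\sum_n\ell_n}{M\lambda}\le\frac{(10+4C_1)(L+k_s)s}{M\lambda}\le\frac s2.$$

For the second bound, let $\mathcal D=\{n:\ell_n>M\lambda/4\}$. Since $M\lambda/4\ge2C_1L$, Lemma 3 gives $|\mathcal D|\le k_ss/L$. If $s\le L$, then $\mathcal D$ is empty, because $\ell_n\le s$.

For $n\notin\mathcal D$, the variable $Y_{n,\chi(n)}$ has mean at most $\lambda/2$ and variance at most $\lambda$. By Chebyshev's inequality, it exceeds $\lambda$ with probability at most $4/\lambda$. Together with (11), this gives
$$F\le|\mathcal D|+\frac{(10\nu+5)s}\lambda\le|\mathcal D|+\frac{120\nu s}{\varepsilon L}.$$

Thus $F\le\theta s$. Choose an assignment with at most $F$ failures and silence the failing links. This cannot lower the SINR of any other link. ∎

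**Theorem 2 (Upper bound).** For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. In every isotropic network with $N\ge\max\{3,L\}$, with probability at least $1-1/N$, the statement below holds simultaneously for all targets, all $\mathcal S\subseteq\mathcal N$ and all coordinated solutions on $\mathcal S$.

The set $\mathcal S$ can be partitioned into at most $C_\varepsilon G(K+\ln N)$ groups, each of which is served in one slot by matched filters, MMSE receivers and the powers $(1+\varepsilon)P_n$.

*Proof.* A coordinated solution remains one when links are removed. We can therefore apply Lemma 5 repeatedly to the unserved links, on a single event of probability at least $1-1/N$. Put $\kappa=K+\nu$, and let $s$ be the number of unserved links. Implied constants depend only on $\varepsilon$.

*Phase 1: $s>\kappa+L$.* A round uses $O(1+\kappa/L)$ slots and has $\ln(1/\theta)=\Omega(\ln(2+L/\kappa))$. This phase occurs only if $1+N/\kappa>2+L/\kappa$, so it lasts $O\big(\ln(1+N/\kappa)/\ln(2+L/\kappa)\big)$ rounds. By (3) with $t=L/\kappa$, it uses $O(G(\kappa))$ slots.

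*Phase 2: $L+\nu<s\le\kappa+L$.* Here $L+k_s\le2s$. A round uses $O(s/L)$ slots and at least halves $s$. The total is $O(\min\{N,\kappa+L\}/L)$, which is $O(G(\kappa))$ by (2).

*Phase 3: $s\le L+\nu$.* A round uses $O(1+\nu/L)$ slots. If $L\ge\nu^2$, one round brings $s$ down to at most $L$. After that, $\theta\le\min\{1/2,121/(\varepsilon\sqrt L)\}$, so $O(1)$ further rounds finish the frame. The phase uses $O(1)$ slots.

If $L<\nu^2$, then $s\le2\nu^2$, and $O(\ln(2+\nu))$ rounds suffice. By (3) with $t=L/\nu\le\nu$, the number of slots is
$$O\Big(\frac{\ln^2(2+\nu)}{\ln(1+L/\nu)}\Big).$$
Since $\ln(1+N/\nu)\ge\nu/2$, this is $O(G(\nu))$. Finally, $G(\nu)\le G(\kappa)$. ∎

**Corollary 1 (Tightness).** Suppose that $N\ge\max\{3,L\}$ and $\ln^2N\le\min\{K,L\}$. Then the frame in Theorem 2 has $O_\varepsilon(G(K))$ slots. Conversely, there is an isotropic network whose nonzero channels have rank one in which, with probability at least $1-1/N$, a coordinated solution on $\mathcal N$ exists and the MF needs $\Omega(G(K))$ slots, even with twice the coordinated powers.

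*Proof.* Since $\ln N\le K$, monotonicity and (2) give $G(K+\ln N)\le2G(K)$.

For the converse, write $G=G(K)$ and $\rho=\min\{1,L/K\}$. We have $G\le N$ and $G\le\ln(2N)/(\rho\ln2)$. Since $\ln^2N\le\rho K$,
$$G\ln(2G)\le\frac{\ln^2(2N)}{\rho\ln2}\le6K.$$
Thus $G=O(K/\ln(2K))$, and so $\Lambda_2=\Omega(G)$. Apply Theorem 1 with $B=0$, $\bar P=4KN^2\bar\gamma$ and $\beta$ large enough for (6). ∎

**Remark 2.** In the range of Corollary 1, the worst-case frame has bounded length exactly when $1+L/K\ge(1+N/K)^{\Omega(1)}$. Enlarging the receive arrays by a constant factor therefore cannot replace transmit coordination.

**Remark 3.** Theorem 2 needs some assumption on the channel directions. Let $K=2$, $\mathbf H_{n,n}=\mathbf e_1(\mathbf e_1+\mathbf e_2)^{\rm T}/\sqrt2$, and $\mathbf H_{i,n}=2\mathbf e_1\mathbf e_1^{\rm T}$ for $i\ne n$. The beams $\mathbf w_n=\mathbf e_2$ remove all interference. Under the MF, all signals arrive along $\mathbf e_1$, with direct gain $1$ and cross gain $2$. No two links can then reach SINR $1$ together, so $N$ slots are needed.

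## V. Conclusion

For single-stream isotropic networks with $\ln^2N\le\min\{K,L\}$, coordination can shorten the matched-filter frame by a factor of order $\ln(1+N/K)/\ln(1+L/K)$. Given a fixed power margin, it can gain no more. Further adaptation on forward measurements cannot close the gap.

The hard networks have a few receivers that are exposed to many transmitters. They differ from the evenly spaced layouts simulated in [1], and our results do not contradict those simulations.

Apart from Lemma 1, our constants are large and have not been optimized. Theorem 2 is an existence statement, because its frame is built from the powers of a coordinated solution. It remains open to find such a frame efficiently without those powers, to treat fixed array geometries, and to determine the exact order for very small arrays.

## Appendix: Standard Facts

**(F1) Spheres.** Let $\boldsymbol\omega$ be uniform on the unit sphere of $\mathbb C^p$, let $\mathbf Q\succeq0$, and let $0<t<1$. Then
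$$\Pr[|\omega_1|^2\le t]=1-(1-t)^{p-1}\le pt,\qquad\mathbb E\,\boldsymbol\omega^{\rm H}\mathbf Q\boldsymbol\omega=\frac{\operatorname{tr}\mathbf Q}p,$$
$$\mathbb E(\boldsymbol\omega^{\rm H}\mathbf Q\boldsymbol\omega)^2=\frac{(\operatorname{tr}\mathbf Q)^2+\operatorname{tr}\mathbf Q^2}{p(p+1)}\le2\Big(\frac{\operatorname{tr}\mathbf Q}p\Big)^2.$$
The sphere has a $t/2$-net with at most $(5/t)^{2p}$ points.

**(F2) Chernoff bound.** A sum $X$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr[X\le(1-\alpha)\mu]\le e^{-\alpha^2\mu/2}$ for $0<\alpha<1$. The bound remains valid when the terms form independent groups, each sampled without replacement, by [12, Theorem 4].

**(F3) Sign patterns.** By Sauer's lemma, $R$ homogeneous linear inequalities in $p$ real variables have at most $(R+1)^p$ truth patterns. For $R\ge p$, any $R$ real polynomials of degree at most four in $p$ variables have at most $(32\mathrm eR/p)^p$ sign patterns [13], [14]. For every $R$, the number is therefore at most $(32\mathrm e(1+R/p))^p$.

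**(F4) Suprema and concentration** [15]. Let $\tau_e$ be independent uniform signs.

- For independent bounded processes $g_e(\vartheta)$, we have $\mathbb E\sup_\vartheta\sum_e(\mathbb Eg_e-g_e)\le2\,\mathbb E\sup_\vartheta\sum_e\tau_eg_e$.
- For a family of at most $\Pi$ vectors $f\in\{0,1\}^R$, we have $\mathbb E\max_f\sum_e\tau_ef_e\le\sqrt{2R\ln\Pi}$.
- If a function $Z$ of independent inputs changes by at most $x_e$ when input $e$ changes, then $\Pr[Z>\mathbb EZ+t]\le\exp(-2t^2/\sum_ex_e^2)$.

## References

[1] W. Wang and A. Leshem, "Non-convex generalized Nash games for energy efficient power allocation and beamforming in mmWave networks," *IEEE Trans. Signal Process.*, 2022. arXiv:2108.06779.

[2] C. M. Yetis, T. Gou, S. A. Jafar, and A. H. Kayran, "On feasibility of interference alignment in MIMO interference networks," *IEEE Trans. Signal Process.*, 2010.

[3] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," *IEEE Trans. Signal Process.*, 2012. arXiv:1104.0992.

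[4] G. Bresler, D. Cartwright, and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Trans. Inf. Theory*, 2014.

[5] N. Jindal, J. G. Andrews, and S. Weber, "Multi-antenna communication in ad hoc networks: Achieving MIMO gains with SIMO transmission," *IEEE Trans. Commun.*, 2011. arXiv:0809.5008.

[6] R. Vaze and R. W. Heath Jr., "Transmission capacity of ad-hoc networks with multiple antennas using transmit stream adaptation and interference cancelation," *IEEE Trans. Inf. Theory*, 2012. arXiv:0912.2630.

[7] D. R. Wood, "Defective and clustered graph colouring," *Electron. J. Combin.*, Dynamic Survey DS23, 2018. arXiv:1803.07694.

[8] L. Pyber, V. Rödl, and E. Szemerédi, "Dense graphs without 3-regular subgraphs," *J. Combin. Theory Ser. B*, 1995.

[9] Z. Dvořák, P. Ossona de Mendez, and H. Wu, "1-subdivisions, the fractional chromatic number and the Hall ratio," *Combinatorica*, 2020.

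[10] M. M. Halldórsson and R. Wattenhofer, "Wireless communication is in APX," in *Proc. ICALP*, 2009.

[11] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," *Distrib. Comput.*, 2010.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[13] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[14] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
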